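\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}[1]{\lfloor #1\rfloor}
\newcommand{\ls}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\large\bf Finite Axiomatisability is Undecidable for Three-valued Consequence\\ and for Tautologies of Finite Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textbf{Abstract:} Every three-valued logic with finitely many connectives has a finite cut-free bisequent calculus, but some have no finite system of standard (Hilbert-style) rules. We prove that no algorithm recognises which ones do. Whether the consequence relation of a three-element matrix, with connectives of unrestricted arity, is finitely based is a $\Sigma^0_2$-hard problem, both for one and for two designated values. Three is the least number of values for which this can happen. We also consider the weaker demand, studied by Wojtylak, Dziobiak and Pa\l asi\'nska, that finitely many standard rules generate the tautologies. This property is undecidable too, for matrices with one designated value and a fixed, larger number of values, whether or not the rules are required to be valid in the matrix.

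\textbf{Keywords:} Three-valued logic, Logical matrix, Finite axiomatisability, Undecidability, Bisequent calculus
\end{quote}

\section{Introduction}

This paper concerns the question of which many-valued logics can be presented by finitely many standard rules. Our starting point is the work of Indrzejczak and Petrukhin \cite{IP}, who showed how to turn the tables of three-valued connectives into rules of a cut-free bisequent calculus (BSC). To demonstrate the reach of their method they treat two matrices of Pa\l asi\'nska \cite{Pal} for which no finite system of standard rules exists. One would like to know for which logics the passage to a richer framework is forced in this way. We show that the question has no effective answer.

Two demands should be distinguished. A matrix is \emph{finitely based} if finitely many standard rules generate its consequence relation. Every two-element matrix is finitely based \cite{Rau,HR}. Urquhart \cite{Urq} gave a finite matrix which is not, and Wro\'nski \cite{Wro} one with three elements. The weaker demand is that the rules generate the \emph{tautologies}. Wojtylak \cite{Woj} and Dziobiak \cite{Dzi} showed that even this may be impossible for a finite matrix, and Pa\l asi\'nska's matrices are three-element examples. On the positive side, every finite matrix has a finite multiple-conclusion calculus, which yields a standard one if a suitable disjunction is definable \cite{SS}; see \cite{GGMPR} for the three-valued case. Without such a connective even familiar logics need individual treatment, as the recent finite basis for Bochvar--Kleene logic shows \cite{GMR}.

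In both of our results a matrix is given by its tables, and its finite language is part of the input.

\begin{theorem}\label{three}
The problem whether a three-element matrix is finitely based is $\Sigma^0_2$-hard, both for matrices with one and for matrices with two designated values. In particular, neither the finitely based ones nor the remaining ones are recursively enumerable.
\end{theorem}

\begin{theorem}\label{taut}
There is a number $k$ such that it is undecidable whether the set of tautologies of a $k$-element matrix with one designated value is generated by finitely many standard rules. The same holds if the rules are required to be valid in the matrix.
\end{theorem}

The closest published result known to us is McKenzie's solution of Tarski's problem \cite{McK}: it is undecidable whether the identities of a finite algebra have a finite basis. It concerns equational derivations, which allow replacement at any depth of a term, and its algebras grow with the simulated machine. Our proofs do not use it. Undecidability has also been established for other properties of \emph{non-deterministic} matrices \cite{FCM,CFM}; all our matrices are deterministic. We borrow the usual coding of computations by Post's correspondence problem, the coding of labels by mutually non-homomorphic graphs (see \cite{HN}), and universal tag systems \cite{CM}.

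The two constructions are different, but share one device. Each matrix contains a Sheffer stroke which works only when an additional argument has a suitable value. Where it works, finitely many rules suffice for all reasoning. Finite axiomatisability then depends on whether the rules can always produce the additional argument, and we make this depend on a computation.

Section~\ref{logics} fixes the terminology. Section~\ref{matrices} describes the three-valued matrices, and Section~\ref{bases} proves Theorem~\ref{three}. Section~\ref{tautologies}, which depends only on Section~\ref{logics}, proves Theorem~\ref{taut}. Section~\ref{conclusion} states what remains open.

\section{Logics and Calculi}\label{logics}

A language has denumerably many variables and finitely many connectives of finite arity. A \emph{matrix} is an algebra for the language with a set $D$ of designated values, and a \emph{valuation} is a homomorphism $h$ from formulae into this algebra. We write $\Gamma\models\varphi$ if every valuation which designates all of $\Gamma$ designates $\varphi$. A \emph{tautology} is a consequence of the empty set. As in \cite{IP}, a matrix on $\{0,u,1\}$ is a \emph{1-matrix} if $D=\{1\}$ and a \emph{2-matrix} if $D=\{1,u\}$.

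A (standard) \emph{rule} $\Delta/\delta$ consists of a finite, possibly empty, set of premisses and a conclusion. It is used with all its substitution instances, and it is \emph{valid} if $\Delta\models\delta$. A \emph{basis} is a set of rules whose derivability relation is $\models$. A set of rules \emph{generates the tautologies} if they are exactly the formulae derivable from the empty set. Such rules preserve tautologies but need not be valid.

For comparison we record what holds for bisequents. This is the method of \cite[Section 5]{IP} in its least economical form, which parallels Rousseau's many-sided calculi \cite{Rou}.

\begin{proposition}\label{bsc}
From a three-element 1- or 2-matrix one can compute a finite, cut-free BSC with the subformula property which is adequate for its consequence relation.
\end{proposition}
\begin{proof}
A valuation falsifies $\Gamma\Rightarrow\Delta\mid\Pi\Rightarrow\Sigma$ if its values on the four parts lie in $\{1\}$, $\{0,u\}$, $\{1,u\}$, $\{0\}$ respectively. The axioms are the bisequents in which $\Gamma\cap\Delta$, $\Gamma\cap\Sigma$ or $\Pi\cap\Sigma$ is non-empty; every other atomic bisequent is falsifiable. For each connective and each part take a rule with one premiss for every tuple of values whose result lies in the set of that part. In this premiss an argument with value $1$ is put in $\Gamma$, one with value $0$ in $\Sigma$, and one with value $u$ in both $\Delta$ and $\Pi$. A valuation falsifies the conclusion iff it falsifies a premiss, and proof search terminates. So exactly the unfalsifiable bisequents are provable. Consequence is expressed by $\Gamma\Rightarrow\varphi\mid\,\Rightarrow$ for 1-matrices and by $\Rightarrow\,\mid\Gamma\Rightarrow\varphi$ for 2-matrices.
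\end{proof}

Fix a finite basis $\mathcal H$ for classical consequence in the language of the Sheffer stroke $\uparrow$. Other Boolean connectives are abbreviations.

\begin{lemma}\label{classical}
Let $\ls{B,\uparrow}$ be a countable groupoid, let $F\subseteq B$ be closed under the rules of $\mathcal H$, and let $b\in B\setminus F$. Then some homomorphism $g$ from $B$ into $\ls{\{0,1\},\uparrow}$ is $1$ on $F$ and $0$ at $b$.
\end{lemma}
\begin{proof}
Take a variable $p_a$ for each $a\in B$ and evaluate it as $a$. The formulae with value in $F$ form a classical theory which omits $p_b$ and contains all $p_{a\uparrow a'}\leftrightarrow(p_a\uparrow p_{a'})$. Take a classical valuation satisfying this theory and falsifying $p_b$, and let $g(a)$ be the value of $p_a$.
\end{proof}

To show that a finite system exists, we shall give an argument which appeals to finitely many valid rules, chosen independently of the inference to be derived. The system consists of these rules.

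\section{Three-valued Matrices for Correspondence Problems}\label{matrices}

A \emph{correspondence problem} $\mathcal P$ consists of a number $m\geq2$ and non-empty words $g_1(j),g_2(j)$, for $1\leq j\leq m$, over a finite alphabet. Maps on indices are extended to words by concatenation. A \emph{solution} is a word $w=1vm$, with $v$ over $\{2,\ldots,m-1\}$, such that $g_1(w)=g_2(w)$.

\begin{lemma}\label{hard}
The set of problems with finitely many solutions is $\Sigma^0_2$-hard.
\end{lemma}
\begin{proof}
It is $\Sigma^0_2$-complete whether a Turing machine halts on only finitely many inputs \cite{Soa}. Given a machine, consider the non-deterministic one which writes an arbitrary input, runs the given machine on it and, if that halts, erases the tape. Represent its moves, as usual \cite{Post}, by rewriting rules $l\to r$ with exactly one state letter on each side. We obtain distinct configurations $\alpha,\omega$ such that the derivations of $\omega$ from $\alpha$ correspond one-to-one to the inputs on which the given machine halts.

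Let the first pair of words be $(\#,\#\alpha\#)$ and the last $(\omega\#\#,\#)$, where $\#$ is new. The other pairs are $(\#,\#)$, all $(l,r)$, and $(a,a)$ for every letter $a$ of a configuration which is not a state. Then $1vm$ is a solution iff $g_1(v)\omega\#=\alpha\#g_2(v)$. Cut $v$ at the occurrences of $(\#,\#)$ into $v_0,\ldots,v_n$. The equation says that $v_n$ is empty, $g_1(v_0)=\alpha$, $g_1(v_{i+1})=g_2(v_i)$ for $i<n-1$, and $g_2(v_{n-1})=\omega$. All these words have exactly one state letter, so each $v_i$ with $i<n$ describes exactly one move. Thus solutions correspond one-to-one to derivations.
\end{proof}

Fix $\mathcal P$. We shall write a solution three times. Take disjoint alphabets $L_1=\{1'',\ldots,m''\}$ and $L_2=\{1',\ldots,m',*\}$, both disjoint from the alphabet $L_3$ of $\mathcal P$. Put
\[
\beta_1(j)=j'\,g_1(j)\,{*},\qquad \beta_2(j)=j''\,g_2(j),\qquad \beta_3(j)=j''\,{*}\,j',
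\]
except that the star is omitted from $\beta_1(m)$ and from $\beta_3(1)$. Note that $\beta_i(j)$ has no letter from $L_i$ and has letters from both other alphabets. Words $w_1,w_2,w_3$ of indices \emph{agree} if, whenever $\{i,j,k\}=\{1,2,3\}$, the words $\beta_i(w_i)$ and $\beta_j(w_j)$ have the same subsequence of letters from $L_k$.

\begin{lemma}\label{agree}
If $w$ is a solution, then $w,w,w$ agree. If $w_1,w_2,w_3$ agree and the index $1$ occurs exactly once in $w_1$, then $w_1=w_2=w_3$ is a solution.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, the primed letters show that the three words are equal, say to $w$, and $L_3$ gives $g_1(w)=g_2(w)$. Among the $L_2$-letters, $\beta_1(w)$ has a star after each index other than $m$, and $\beta_3(w)$ has a star before each index other than $1$. Hence $w$ begins with $1$, ends with $m$, and any earlier $m$ would be followed by a second $1$.
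\end{proof}

Next we code words by graphs. Graphs are undirected and have no loops. Our \emph{colours} are the letters of $L_1\cup L_2\cup L_3$ and ten further symbols $\mathsf o,\mathsf a_i,\mathsf b_i,\mathsf c_i$ ($i=1,2,3$). For each colour $\kappa$ choose a finite, connected, triangle-free, non-bipartite graph $F_\kappa$, so that there is no homomorphism between the graphs of different colours. To do so, start with a pentagon and let each next graph have girth and chromatic number greater than the size of all earlier ones. Such graphs exist \cite{Erd} and can be found by search. Chromatic numbers exclude homomorphisms in one direction, and odd cycles in the other.

A vertex of any graph \emph{has colour} $\kappa$ if $F_\kappa$ maps homomorphically into its neighbourhood. We write $x<_iy$ if there is a walk $x,a,b,y$ in which $a$ has colour $\mathsf a_i$ and $b$ has colour $\mathsf b_i$. A graph is \emph{correct} if:
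\begin{itemize}\itemsep0pt
\item[(C1)] no vertex has two colours;
\item[(C2)] no vertex of colour $\mathsf a_i$ is adjacent to a vertex with a colour from $L_i$;
\item[(C3)] there are no $x,y,i,j$ with $x<_iy$ and $y<_jx$ (in particular, never $x<_ix$);
\item[(C4)] there are no $x,y$ of colour $1'$ with $x<_1y$.
\end{itemize}

A \emph{diagram} is a finite graph some of whose vertices are labelled by colours. Its \emph{expansion} results from adding, for each label $\kappa$ on a vertex $v$, a fresh copy of $F_\kappa$ with all its vertices adjacent to $v$. A homomorphism from a diagram extends to the expansion iff each labelled vertex is sent to a vertex having the corresponding colours. Each way of violating (C1)--(C4) is described by a diagram. So we can compute finitely many graphs without isolated vertices, called \emph{obstructions}, such that a graph is correct iff no obstruction maps into it.

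We can now define the algebra $\mathfrak A_{\mathcal P}$ on $\{0,u,1\}$. Each operation is given as a partial Boolean function. It takes the value $u$, read as `undefined', outside the stated domain, and in particular whenever an argument is $u$. Thus $u$ is infectious, as in the weak Kleene tables. The first four connectives are:
\begin{center}
\begin{tabular}{|l|l|l|}\hline
connective & defined & value\\\hline
$\top x$ & for $x\in\{0,1\}$ & $1$\\
$Jx$ & if $x=1$ & $1$\\
$d(x,y)$ & unless $x=y=1$ & $1$\\
$N(z,x,y)$ & if $z=0$ & $x\uparrow y$\\\hline
\end{tabular}
\end{center}
Each of the others has one argument for every vertex of a graph without isolated vertices. A Boolean tuple of such arguments is \emph{independent} if no edge has $1$ at both ends.

\emph{Steps.} Let $\beta_i(j)=\kappa_1\ldots\kappa_\ell$. Consider the diagram which has
\begin{itemize}\itemsep0pt
\item an unlabelled vertex $s$, and vertices $x_1,\ldots,x_\ell$ labelled $\kappa_1,\ldots,\kappa_\ell$;
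\item for each $r\leq\ell$, an edge $a_rb_r$ with ends labelled $\mathsf a_i,\mathsf b_i$, where $a_r$ is also adjacent to $s,x_1,\ldots,x_{r-1}$, and $b_r$ to $x_r$;
\item a vertex labelled $\mathsf c_i$, adjacent to $x_1,\ldots,x_\ell$.
\end{itemize}
The step $S_{i,j}$ is defined on the independent tuples of its expansion, with value $s\vee x_1\vee\ldots\vee x_\ell$. We call $s,x_1,\ldots,x_\ell$ its \emph{main} arguments, and $x_1,\ldots,x_\ell$ its \emph{block}.

\emph{Alarms.} These have value $0$ whenever they are defined. There are three kinds.
\begin{itemize}\itemsep0pt
\item For each obstruction there is an alarm defined on its independent tuples.
\item For each step $S$ there is an alarm $S^!$ defined on the tuples where $S$ has value $1$.
\item The alarm $E$ has a diagram with three edges $s_iz_i$, where $z_i$ is labelled $\mathsf a_i$ and $s_i$ is unlabelled, and two more vertices $p,q$ labelled $\mathsf o,1'$. It is defined on those independent tuples of the expansion in which $p\leq s_1,s_2,s_3$ and $q\leq s_1$, and the number of $1$s among $s_1,s_2,s_3$ is not exactly one.
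\end{itemize}

In this and the next section, $\models$ is the consequence of $\mathfrak A_{\mathcal P}$ with $D=\{0,1\}$, so a formula is designated iff it is defined. Exchanging the names of $0$ and $u$ makes this a 2-matrix.

We need to know what follows from premisses describing a graph. Let $G$ be a graph whose vertices are variables, and let $U$ be a set of other variables. For each set $I$ of pairwise non-adjacent vertices, let $h_I$ be $1$ on $I\cup U$, $0$ on the other vertices, and $u$ on the remaining variables. A formula is \emph{total} if it is defined under every $h_I$. Subformulae of total formulae are total. A formula is \emph{plain} if it contains neither $N$ nor an alarm. A \emph{unit} is a member of $U$ or a formula beginning with $\top$, $J$ or $d$.

The \emph{support} of a vertex $x$ is $\{x\}$. The support of a formula beginning with a step is the union of the supports of its main arguments, if they all have one. Other formulae have no support. Two sets of vertices are \emph{joined} if every member of one is adjacent to every member of the other. Joined sets are disjoint.

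\begin{lemma}\label{support}
Let $\varphi,\psi$ be total and plain.
\begin{itemize}\itemsep0pt
\item[(a)] Either $\varphi$ is a unit and has value $1$ under all $h_I$, or it has a non-empty support and $h_I(\varphi)=1$ iff $I$ meets the support.
\item[(b)] $d(\varphi,\psi)$ is total iff $\varphi$ and $\psi$ have joined supports.
\item[(c)] If a step or an alarm is total on plain arguments, then all the arguments have supports, and any choice of one vertex from each support is a homomorphism from the graph of the connective into $G$.
\item[(d)] If $G$ is correct, the arguments at labelled vertices in (c) are variables.
\end{itemize}
\end{lemma}
\begin{proof}
For formulae satisfying (a), we obtain (b) by considering sets $I$ with at most two elements. Then (c) follows, since every vertex of the graph of the connective lies on an edge. This also gives the induction step for (a), as the value of a step is the disjunction of its main arguments.

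By (c), all vertices in the support of an argument labelled $\kappa$ have colour $\kappa$. But the support of a total plain formula beginning with a step contains vertices with colours from two different alphabets. So (C1) gives (d).
\end{proof}

\begin{lemma}\label{alarm}
Let $G$ be correct. Let $\varphi$ be a total formula which begins with $N$ or an alarm and has plain arguments. Then $\varphi$ begins with $E$. Moreover, there is a solution $j_1\ldots j_n$ such that each argument $s_i$ is obtained from a variable by applying $S_{i,j_1},\ldots,S_{i,j_n}$ in turn, each to the previous result in the place $s$. The support of $s_i$ has no vertex with a colour from $L_i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{support}(a), no total plain formula is always $0$, and none beginning with a step is always $1$. This excludes $N$ and $S^!$. Alarms of obstructions are excluded by (c). So $\varphi$ begins with $E$.

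The support of $s_i$ is joined to a vertex of colour $\mathsf a_i$, so the last claim follows from (C2). Descending through the places $s$, we therefore find that $s_i$ is built from a variable by steps $S_{i,j}$ with the same first index $i$. Let $w_i$ list their second indices. By (d) the blocks consist of variables. Let $X_i$ list these variables in order, so that their colours spell $\beta_i(w_i)$. By (c), $x<_iy$ whenever $x$ precedes $y$ in $X_i$. Hence $X_i$ has no repetitions.

Now use one-element sets $I$ in the domain condition of $E$. The argument $p$ lies in all three supports. It has colour $\mathsf o$, so it is in no block and is the variable from which each $s_i$ starts. Let $\{i,j,k\}=\{1,2,3\}$. A member of $X_i$ with a colour from $L_k$ lies in a second support, which cannot be that of $s_k$, so it belongs to $X_j$. Thus $X_i$ and $X_j$ have the same members with colours from $L_k$, and by (C3) in the same order. So $w_1,w_2,w_3$ agree. Finally, the argument $q$ belongs to $X_1$, so the index $1$ occurs in $w_1$, and by (C4) only once. Apply Lemma~\ref{agree}.
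\end{proof}

\section{Finite Bases}\label{bases}

\begin{proposition}\label{positive}
If $\mathcal P$ has finitely many solutions, then $\models$ is finitely based.
\end{proposition}
\begin{proof}
Let $T$ be closed under the rules mentioned below, and let $T\models\varphi$. We must show that $\varphi\in T$. By the rules $f(\bar x)/x_i$, the set $T$ is closed under subformulae. Every subformula of $\varphi$ is also a consequence of $T$. So by induction we may assume that $\varphi$ is a variable or that its arguments belong to $T$.

\textbf{Case 1.} $d(\zeta,\zeta)\in T$ for some $\zeta$. Note that $d(z,z)$ is defined iff $z=0$. In rules, read $x\uparrow y$ as $N(z,x,y)$; we apply them with $\zeta$ for $z$. By $d(z,z),x,y/x\uparrow y$, the set $T$ is a groupoid. Put $F=\{\psi\in T:J\psi\in T\}$. For each rule $\gamma_1,\ldots,\gamma_r/\gamma$ of $\mathcal H$, with variables $\bar x$, take
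\[
d(z,z),\ \bar x,\ J\gamma_1,\ldots,J\gamma_r\ /\ J\gamma .
\]
Then $F$ is closed under $\mathcal H$. For each connective $f$ choose Boolean formulae $D_f,V_f$ expressing its domain and its value, and take
\[
d(z,z),\ f(\bar x)\ /\ J\bigl(D_f(\bar x)\wedge(f(\bar x)\leftrightarrow V_f(\bar x))\bigr),
\qquad
d(z,z),\ \bar x,\ JD_f(\bar x)\ /\ f(\bar x).
\]

Let $g:T\to\{0,1\}$ be a groupoid homomorphism which is $1$ on $F$. Let $h$ be the valuation which agrees with $g$ on the variables in $T$ and is $u$ on the others. By the first of the two rules and induction, $h$ agrees with $g$ on $T$. So $h$ designates $T$, and hence $\varphi$.

If $\varphi=f(\bar\psi)$, it follows that every such $g$ is $1$ at $D_f(\bar\psi)$. By Lemma~\ref{classical} this formula is in $F$, and the second rule gives $\varphi\in T$. If $\varphi$ were a variable outside $T$, there could be no such $g$. Then $\zeta\in F$ by Lemma~\ref{classical}, and the rule $d(z,z),Jz/x$ gives $\varphi\in T$ after all.

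\textbf{Case 2.} $T$ contains no formula $d(\zeta,\zeta)$. By $N(z,x,y)/d(z,z)$, and by $f(\bar x)/d(f(\bar x),f(\bar x))$ for alarms $f$, all members of $T$ are plain. Take also the following rules:
\begin{itemize}\itemsep0pt
\item[(i)] $d(x,y)/d(y,x)$ and $x/\top x$;
\item[(ii)] $Jx,d(x,y)/d(y,y)$; $f(\bar x)/Jf(\bar x)$ for $f=\top,J,d$; and $JS(\bar x)/S^!(\bar x)$ for steps $S$;
\item[(iii)] for a step or the alarm of an obstruction $f$: from $f(\bar x)$ to $d(x_v,x_{v'})$ for each edge $vv'$ of its graph, and from all these formulae together to $f(\bar x)$;
\item[(iv)] for a step $S$: from $d(S(\bar x),y)$ to $d(x_v,y)$ for each main argument $x_v$, and from all these formulae together with $S(\bar x)$ to $d(S(\bar x),y)$.
\end{itemize}
Let $U$ consist of the variables $x$ with $Jx\in T$. Let $G$ be the graph on the other variables in $T$ in which $x,y$ are adjacent iff $d(x,y)\in T$. It is correct, for otherwise (iii) would put an alarm into $T$.

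By (ii), a formula $\psi\in T$ is a unit iff $J\psi\in T$, and no unit is an argument of $d$ in $T$. By (iii), no unit is an argument of a step in $T$ either. So all non-units in $T$ have supports. Induction using (i) and (iv) shows, for $\psi,\chi\in T$, that
\[
d(\psi,\chi)\in T\quad\text{iff}\quad \psi\text{ and }\chi\text{ have joined supports}.\tag{1}
\]
By (1), (iii) and Lemma~\ref{support}, another induction shows that all members of $T$ are total. Therefore $\varphi$ is total.

If $\varphi$ is a variable, this means that it is in $T$. If $\varphi=\top\psi$, use (i). If $\varphi=J\psi$, then $h_\varnothing(\psi)=1$, so $\psi$ is a unit and $\varphi\in T$. If $\varphi$ begins with $d$ or a step, use Lemma~\ref{support}(b), (1) and (iii).

It remains to exclude the situation of Lemma~\ref{alarm}. There, in $E$ and in the steps forming $s_1,s_2,s_3$, replace each argument belonging to a copy of some $F_\kappa$ by a vertex of its support. The resulting formula $\varphi'$ is still total: supports which were joined remain so, and the values of the other arguments are unchanged. The size of $\varphi'$ is bounded in terms of $\mathcal P$, since there are only finitely many solutions. Let $\Delta$ consist of the variables of $\varphi'$ and the formulae $d(x,y)$ for the edges of $G$ between them. A valuation designating $\Delta$ agrees on these variables with some $h_I$, so $\Delta/\varphi'$ is valid. Up to renaming of variables there are finitely many valid rules of this form and size, and we take them all. Then $\varphi'\in T$, although it is not plain. This is a contradiction.
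\end{proof}

\begin{proposition}\label{negative}
If $\mathcal P$ has a solution $w$ of length $n$, then every basis of $\models$ contains a rule with at least $n$ variables.
\end{proposition}
\begin{proof}
\textbf{The graph.} Take sequences $X_1,X_2,X_3$ of vertices whose labels spell $\beta_1(w),\beta_2(w),\beta_3(w)$. Each is divided into $n$ blocks, one for each index in $w$. For $\{i,j,k\}=\{1,2,3\}$ identify the $r$th vertex of $X_i$ with a label from $L_k$ and the $r$th such vertex of $X_j$, for all $r$. This is possible by Lemma~\ref{agree}. Call the resulting vertices \emph{letter vertices}. Add a vertex $p$ labelled $\mathsf o$ and, for each $i$:
\begin{itemize}\itemsep0pt
\item for each $x$ in $X_i$, an edge $ab$ with ends labelled $\mathsf a_i,\mathsf b_i$, where $a$ is also adjacent to $p$ and all predecessors of $x$ in $X_i$, and $b$ to $x$;
\item for each block of $X_i$, a vertex labelled $\mathsf c_i$, adjacent to its members;
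\item a vertex $z_i$ labelled $\mathsf a_i$, adjacent to $p$ and all of $X_i$.
\end{itemize}
Let $G$ be the expansion of this diagram, with vertices regarded as variables, and let $U=\varnothing$.

The diagram is triangle-free, since a triangle would contain one of the edges $ab$, whose ends have no common neighbour. So in $G$ the neighbourhood of a vertex labelled $\kappa$ consists of a copy of $F_\kappa$ and isolated vertices. The neighbourhood of a vertex in one of the copies is a star. Hence a labelled vertex has exactly the colour of its label, and other vertices have none. This gives (C1) and (C2). If $x<_iy$ and $y<_jx$, then each of $x,y$ is adjacent both to an $\mathsf a$-vertex and to a $\mathsf b$-vertex, so both are letter vertices. For letter vertices, $x<_iy$ means that $x$ precedes $y$ in $X_i$. Any two of our sequences order their common members alike, so (C3) holds. Only one vertex has colour $1'$, so (C4) holds too. Thus $G$ is correct.

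Let $\Gamma$ consist of the formulae $d(x,y)$ for the edges of $G$. Starting from $p$ and applying one step for each block of $X_i$, we obtain a total formula whose support consists of $p$ and $X_i$. Apply $E$ to these three formulae, with the evident vertices as its other arguments. The result $\varphi$ is total, since every letter vertex lies in two of the sequences. Every valuation designating $\Gamma$ agrees on $G$ with some $h_I$, so $\Gamma\models\varphi$.

Let $\Theta$ be the set of total plain formulae. It contains $\Gamma$ and omits $\varphi$. It suffices to show that $\Theta$ is closed under every valid rule $\Delta/\delta$ with fewer than $n$ variables.

\textbf{Leaving $\Theta$ requires the whole solution.} Suppose that $\sigma\Delta\subseteq\Theta$ and $\sigma\delta\notin\Theta$ for a substitution $\sigma$. By validity $\sigma\delta$ is total, so it is not plain. Every variable of $\delta$ occurs in $\Delta$, since $\Delta$ is satisfiable and any other variable could be given the value $u$. So $\sigma$ maps the variables of the rule into $\Theta$. Hence $\delta$ has a subformula $\eta$ beginning with $N$ or an alarm such that the arguments of $\sigma\eta$ are plain. Lemma~\ref{alarm} applies to $\sigma\eta$; let $s_1,s_2,s_3$ be as there.

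Each block of a step $S_{i,j}$ forming $s_i$ is joined to a vertex of colour $\mathsf c_i$, so it is contained in a block of $X_i$. Its first letter shows that this block of $X_i$ has the index $j$. Its members are distinct, so it is the whole block. The support of $s_1$ contains the only vertex of colour $1'$, and hence the first block of $X_1$. Suppose it contains the $r$th block, where $r<n$. The star vertex of this block lies in a second support, necessarily that of $s_3$, which therefore contains block $r+1$ of $X_3$. The last vertex of that block must in turn lie in the support of $s_1$, which therefore contains block $r+1$ of $X_1$. So the support of $s_1$ contains all of $X_1$.

\textbf{A valuation refuting the rule.} The sequence $X_1$ has at least $n$ vertices with colours from $L_2$, and at least $n$ with colours from $L_3$. Choose $x$ among the former and $y$ among the latter, neither being the $\sigma$-image of a variable of the rule. For $\psi\in\Theta$, put $\mu(\psi)=1$ if $\psi$ is a unit or its support contains both $x$ and $y$, and $\mu(\psi)=0$ otherwise. Let $h(v)=\mu(\sigma v)$ for the variables $v$ of the rule.

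We claim that $h(\gamma)=\mu(\sigma\gamma)$ for every subformula $\gamma$ of the rule with $\sigma\gamma\in\Theta$. We use induction on $\gamma$. The case of $\top$ is trivial, and if $J\psi\in\Theta$, then $\psi$ is a unit. Two formulae with joined supports cannot both have $\mu$-value $1$, so the domain conditions for $d$ and for steps hold. Finally, let $\gamma$ begin with a step. The block of $\sigma\gamma$ consists of variables, which must be $\sigma$-images of variables of the rule. They differ from $x$ and $y$, so they have $\mu$-value $0$, and $\sigma\gamma$ has the same $\mu$-value as its argument in the place $s$. This proves the claim.

Thus $h$ designates $\Delta$. But $x$ is not in the support of $s_2$, and $y$ is not in that of $s_3$. So $h$ gives the three corresponding arguments of $\eta$ the values $1,0,0$. Then $h(\eta)=u$ and $h(\delta)=u$, contrary to validity.
\end{proof}

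\begin{proof}[Proof of Theorem~\ref{three}]
The algebra $\mathfrak A_{\mathcal P}$ is computable from $\mathcal P$. By Propositions~\ref{positive} and~\ref{negative}, $\models$ is finitely based iff $\mathcal P$ has finitely many solutions. Lemma~\ref{hard} settles the case of two designated values.

Let $\models_1$ be the consequence of the 1-matrix on the same algebra. Then $\Gamma\models_1\varphi$ iff $J\Gamma\models J\varphi$, and $\Gamma\models\varphi$ iff $\top\Gamma\models_1\top\varphi$. Given a basis of $\models$, prefix $\top$ to all premisses and conclusions and add $x/\top Jx$ and $\top Jx/x$. The result is a basis of $\models_1$. Exchanging the roles of $\top$ and $J$ gives the converse passage. So one relation is finitely based iff the other is.
\end{proof}

\section{Axiomatising the Tautologies}\label{tautologies}

The matrices used so far have no tautologies, so they say nothing about the weaker problem. There is also an obstacle to adapting them. In Proposition~\ref{negative} the premisses $\Gamma$ kept the stroke switched off, but now there are no premisses, and a formula which always switched it on would be available in every derivation. We shall therefore switch the stroke on only under some valuations. A formula which switches it on wherever it is needed can be certified to do so only by a long computation.

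A \emph{tag system} consists of a finite alphabet and a partial map $P$ from letters to words. It rewrites $abv$, where $a,b$ are letters, to $vP(a)$, and stops when this is impossible. We say that this move \emph{reads} $a,b$ and \emph{writes} $P(a)$; the initial word also counts as written. Cocke and Minsky \cite{CM} showed that such systems simulate Turing machines. Applying this to a universal machine, we fix a tag system for which it is undecidable whether the computation from a given non-empty word $w$ is infinite.

We define a matrix $\mathfrak M_w$. Its values are $1$, which alone is designated, $0$, and values of three further \emph{sorts}:
\begin{itemize}\itemsep0pt
\item \emph{tokens}: the blank $\circ$ and two \emph{marks} $\sharp,\flat$;
\item \emph{lists}: $\ls\alpha$, where $\alpha$ is a word of at most two marks;
\item \emph{runs}: a failure value $\dagger$, and all $[W,R]$, where $W,R$ are words of at most two pairs (letter, mark).
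\end{itemize}
Their number $k$ does not depend on $w$. The marks, and all runs other than $[\eps,\eps]$, are \emph{active}; here $\eps$ is the empty word. The other values, including all lists, are \emph{quiet}.

If $\alpha$ is a word of tokens, or of pairs (letter, token), let $\tr\alpha$ result from deleting the entries with a blank and keeping at most the first two of the others. We write $\sqsubseteq$ for `is a prefix of'. The map $\tr{\cdot}$ preserves $\sqsubseteq$, and $\tr{\tr\alpha\alpha'}=\tr{\alpha\alpha'}$.

The first group of connectives are the \emph{constructors}. Each returns $0$ unless its arguments have the indicated sorts. Below $x,y,x_i,z_i$ are tokens and $r$ is a run.
\begin{itemize}\itemsep0pt
\item $x\diamond y=x$.
\item The constant $e$ is $\ls\eps$, and $\ls\alpha\cdot x=\ls{\tr{\alpha x}}$. We associate $\cdot$ to the left.
\item If $w=a_1\ldots a_\ell$, then $I(x_1,\ldots,x_\ell)=[\tr{(a_1,x_1)\ldots(a_\ell,x_\ell)},\eps]$.
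\item For letters $a,b$ with $P(a)=c_1\ldots c_j$ there is $S_{ab}(r,x,y,z_1,\ldots,z_j)$. If $r=[W,R]$ and the word $R'=\tr{R(a,x)(b,y)}$ is a prefix of $W$, its value is $[\tr{W(c_1,z_1)\ldots(c_j,z_j)},R']$. Otherwise it is $\dagger$.
\end{itemize}
The second group are the \emph{tests}. Each has value $0$ in the case shown and $1$ in all other cases. Here $X$ ranges over the three sorts and $a$ over all values.
\begin{center}
\begin{tabular}{|l|l|}\hline
test & has value $0$ iff\\\hline
$K(x)$ & $x=\ls\sharp$ or $x=\ls\flat$\\
$C(x,r)$ & $x=\ls\alpha$, and $r$ is not a run $[W,R]$ with $\alpha$ a prefix of the marks of $W$\\
$G_X(x,y)$ & $x$ is a list and $y$ is not of sort $X$\\
$N(z,x,y)$ & $z$ is active and $x=y=1$\\
$Q_a(z,x)$ & $z$ is active and $x\neq a$\\\hline
\end{tabular}
\end{center}
The quiet values are closed under all operations, and every tautology begins with a test.

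A \emph{token formula} is built from variables by $\diamond$. Its \emph{head} is its leftmost variable, whose value it takes when all its variables are tokens. A \emph{list formula} is $e\cdot t_1\cdots t_n$, where $n\geq0$ and the $t_i$ are token formulae. A \emph{run formula} is built by $I$ and then connectives $S_{ab}$, with token formulae in all token places. When all variables are blank, these three kinds of formulae have the values $\circ$, $\ls\eps$, $[\eps,\eps]$, and every other formula has value $0$ or $1$.

Remembering two marks is enough to compare words of any length, provided one of them has no repetitions.

\begin{lemma}\label{compare}
Let $\alpha,\beta$ be words of variables, or of pairs (letter, variable), and suppose that in one of them no variable is repeated. If $\tr{h\alpha}\sqsubseteq\tr{h\beta}$ for every assignment $h$ of tokens to variables, then $\alpha\sqsubseteq\beta$.
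\end{lemma}
\begin{proof}
It suffices to treat words of pairs. Let $\pi$ be the longest common prefix; it has no repeated variable. Suppose that $\alpha$ continues after $\pi$ with $(a,x)$. In the following assignments, variables not mentioned are blank. If $\beta=\pi$, put $h(x)=\sharp$; then $\tr{h\alpha}$ is longer than $\tr{h\beta}$. Otherwise $\beta$ continues with $(b,y)\neq(a,x)$, and at least one of $x,y$ does not occur in $\pi$. Put $h(x)=\sharp$ and, if $y\neq x$, put $h(y)=\flat$. Then $h\pi$ has at most one marked entry, and the next entries of $h\alpha$ and $h\beta$ are marked and different. Both cases contradict the assumption.
\end{proof}

\begin{lemma}\label{runs}
Let $s=e\cdot t_1\cdots t_n$ be a list formula with $n\geq1$.
\begin{itemize}\itemsep0pt
\item[(a)] If the computation from $w$ is infinite, then $C(s,r)$ is a tautology for some $r$.
\item[(b)] If it stops after writing $L$ letters in all, $n>L$, and $t_1,\ldots,t_{L+1}$ have distinct heads, then no $C(s,r)$ is a tautology.
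\end{itemize}
\end{lemma}
\begin{proof}
(a) An infinite computation reads, and hence writes, infinitely many letters. Follow it until at least $n$ are written, and attach $t_{\min(i,n)}$ to the $i$th written letter. Let $r$ be the run formula recording these moves, where each letter read or written is supplied with its attached formula. Under a valuation making $s$ a list, all $t_i$ are tokens. At every move, the sequence of pairs read is a prefix of the sequence written before that move, so $\dagger$ never appears. Moreover $t_1\ldots t_n$ is a prefix of the sequence of attached formulae. Hence $C(s,r)$ has value $1$.

(b) Suppose that $C(s,r)$ is a tautology. Making all variables blank shows that $r$ is a run formula, say with $M$ moves. Replace its token formulae by their heads. Let $W_j$ and $R_j$ be the full words of pairs (letter, variable) written and read by $I$ and the first $j$ moves of $r$. For every assignment $h$ of tokens, $s$ is a list, so $r$ is not $\dagger$. Therefore
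\[
\tr{hR_{j+1}}\sqsubseteq\tr{hW_j}\qquad(j<M).\tag{2}
\]
By the table of $C$ and Lemma~\ref{compare}, the variables of $W_M$ begin with the $L+1$ distinct heads of $t_1,\ldots,t_{L+1}$.

We show by induction on $j\leq M$ that the first $j$ moves of $r$ are those of the computation. If this holds for $j<M$, then $|W_j|\leq L$, so $W_j$ has no repeated variable. By (2) and Lemma~\ref{compare}, $R_{j+1}\sqsubseteq W_j$. So the next connective $S_{ab}$ of $r$ reads the first two unread letters, and it represents the next move of the computation. In the end $|W_M|\leq L$, a contradiction.
\end{proof}

\begin{proposition}\label{tpositive}
If the computation from $w$ is infinite, then finitely many valid rules generate the tautologies of $\mathfrak M_w$.
\end{proposition}
\begin{proof}
Let $T$ be the set of formulae derivable by the valid rules mentioned below. We show that it contains all tautologies.

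\textbf{Active values.} Write $z\triangleright x$ for $Q_1(z,x)$, and in rules read $x\uparrow y$ as $N(z,x,y)$. Take the rules of $\mathcal H$ with $z\,\triangleright$ prefixed to all premisses and conclusions. Take also the axioms $z\triangleright\gamma$, where $\gamma$ is one of the following Boolean combinations:
\begin{itemize}\itemsep0pt
\item `exactly one of the formulae $Q_a(z,x)$ holds';
\item $\bigwedge_iQ_{a_i}(z,x_i)\rightarrow Q_{f(\bar a)}(z,f(\bar x))$, for a connective $f$ and values $\bar a$;
\item $Q_1(z,x)\rightarrow x$.
\end{itemize}
All these are valid. If $z$ is quiet, the conclusions have value $1$. If $z$ is active, $N$ acts as the stroke with respect to designation and $Q_a$ tests for the value $a$.

We claim that $\zeta\triangleright\varphi\in T$ for every formula $\zeta$ and every tautology $\varphi$. Regard the set of all formulae as a groupoid under $N(\zeta,\cdot,\cdot)$. The set $F=\{\psi:\zeta\triangleright\psi\in T\}$ is closed under $\mathcal H$. Let $g$ be a homomorphism into $\{0,1\}$ which is $1$ on $F$. By the first axiom, each $\psi$ has a unique value $h(\psi)=a$ with $g(Q_a(\zeta,\psi))=1$. By the second group, $h$ is a valuation. So $h(\varphi)=1$, and $g(\varphi)=1$ by the last axiom. Lemma~\ref{classical} gives $\varphi\in F$, as claimed.

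Call a rule $\Delta/\delta$ \emph{quietly valid} if it holds under all valuations giving quiet values to its variables. It becomes valid when we add the premisses $x\triangleright\delta$ for all its variables $x$. Once this enlarged rule is taken, the claim shows:
\[
\text{if }\sigma\Delta\subseteq T\text{ and }\sigma\delta\text{ is a tautology, then }\sigma\delta\in T.\tag{3}
\]
The axioms $N(z,x,y)$ and $Q_a(z,x)$ are quietly valid, so (3) covers all tautologies beginning with $N$ or $Q_a$.

\textbf{Sorts.} Let $V(x)$ be $G_{\rm list}(x,e\cdot e)$, which has value $1$ iff $x$ is not a list. Take these valid rules:
\begin{itemize}\itemsep0pt
\item the axiom $G_{\rm list}(x,x)$;
\item for a constructor $f$ with argument sorts $X_i$ and result sort $X$: from all $G_{X_i}(x,y_i)$ together to $G_X(x,f(\bar y))$, and from the latter to each of the former;
\item $G_X(x,f(\bar y))/V(x)$, whenever $f$ is not a constructor with result sort $X$;
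\item $G_X(x,y),G_Y(x,y)/V(x)$ for $X\neq Y$;
\item from $V(x)$ to each of $G_X(x,y)$, $K(x)$ and $C(x,y)$.
\end{itemize}
The remaining tautologies have the forms $G_X(s,t)$, $K(s)$ and $C(s,r)$. By the last rules we may assume that $V(s)\notin T$. Let $h_s$ give a variable $y$ the value $\circ$, $\ls\eps$ or $[\eps,\eps]$ if $G_X(s,y)\in T$ for the corresponding sort $X$, and $0$ otherwise. By induction on $t$, the value $h_s(t)$ is of sort $X$ iff $G_X(s,t)\in T$. In particular, $h_s(s)$ is a list. Hence every tautology $G_X(s,t)$ is in $T$.

\textbf{Lists.} Since $h_s(s)$ is a list, $s=s_0\cdot t_1\cdots t_n$, where the $t_i$ are token formulae and $s_0$ is $e$ or a variable not occurring in them. If $s_0$ is a variable, change its value to $\ls\sharp$. Then $s$ has value $\ls\sharp$ and all formulae have quiet values, so neither $K(s)$ nor $C(s,r)$ is a tautology. Thus we need only consider list formulae $s$.

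If $r$ is quiet and $C(x,r)=1$, then $x$ is $\ls\eps$ or is not a list. So the following rules are quietly valid:
\[
\frac{G_{\rm run}(e,r)}{C(e,r)}\qquad
\frac{G_{\rm run}(e\cdot y,r)}{C(e\cdot y,r)}\qquad
\frac{C(x,r')\quad G_{\rm run}(x\cdot y,r)}{C(x\cdot y,r)}\qquad
\frac{}{K(e)}\qquad
\frac{C(x,r)}{K(x)}
\]
We use them through (3). If $C(s,r)$ is a tautology, so is $G_{\rm run}(s,r)$, which is therefore in $T$. We get $C(s,r)\in T$ by induction on $n$. For $n\leq1$ use the first two rules. For $n\geq2$, write $s=s'\cdot t_n$. Lemma~\ref{runs}(a) supplies a tautology $C(s',r')$, which is in $T$ by the induction hypothesis, and the third rule applies. Finally, a tautology $K(s)$ is obtained by the fourth rule if $n=0$, and otherwise by Lemma~\ref{runs}(a) and the fifth.
\end{proof}

\begin{proposition}\label{tnegative}
If the computation from $w$ stops, then no finite set of rules, valid or not, generates the tautologies of $\mathfrak M_w$.
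\end{proposition}
\begin{proof}
Suppose that a finite set does. Let $n\geq2$ exceed both the number $L$ of letters written and the number of subformulae in each rule. Call a formula \emph{long} if it is $K(s)$ for a list formula $s$ which begins with $n$ token formulae having distinct heads. The formula
\[
K(e\cdot x_1\cdots x_n\cdot x_1\cdots x_n),
\]
with distinct variables $x_i$, is long. It is a tautology, since every mark occurs twice. Take the first long formula $K(s)$ in a derivation of it. Then $K(s)=\sigma\delta$ for a rule $\Delta/\delta$ and a substitution $\sigma$, where the members of $\sigma\Delta$ are tautologies and are not long.

Since $K(s)$ is a tautology, no head occurs in $s$ just once. So $s=e\cdot t_1\cdots t_\ell$ with $\ell\geq2n$. Choose an initial part $s^*=e\cdot t_1\cdots t_i$, with $n\leq i\leq2n$, which is not the $\sigma$-image of any subformula of the rule. Take two variables $y,z$, and let $\rho_0$ substitute $z\diamond y$ for every variable. Define a map $\rho$ by the same recursion as $\rho_0$, with the single exception
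\[
\rho(s^*)=\rho_0(s^*)\cdot y .
\]
By the choice of $s^*$, the map $\rho\sigma$ agrees with a substitution on all subformulae of the rule. So $\rho\sigma\Delta/\rho K(s)$ is an instance of the rule. We show that its premisses are tautologies and its conclusion is not, which is a contradiction. Let $h$ be a valuation.

\textbf{Case 1.} $h(z)$ is not blank, or $h(y)$ is not a mark. Then $\rho_0(s^*)\cdot y$ and $\rho_0(s^*)$ have the same value. Indeed, both are $0$ unless $h(y)$ and $h(z)$ are tokens. If they are tokens, then either $h(y)$ is blank, or $h(z)$ is a mark and the list already has two marks. Hence $h\rho=h\rho_0$ on all formulae. The members of $\rho_0\sigma\Delta$ are tautologies, so $h$ designates $\rho\sigma\Delta$.

\textbf{Case 2.} $h(z)$ is blank and $h(y)$ is a mark. By induction, $h\rho$ has value $\ls{h(y)}$ on the list formulae with initial part $s^*$. It has value $\ls\eps$ on the other list formulae, $\circ$ on token formulae, $[\eps,\eps]$ on run formulae, and $0$ or $1$ on the rest. In particular $h\rho K(s)=0$.

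Let $\psi\in\sigma\Delta$. If $\psi$ begins with $N$ or $Q_a$, then $h\rho\psi=1$, since all values of $h\rho$ are quiet. If it begins with $G_X$, the same holds, since its arguments have the sorts which they have when all variables are blank. Otherwise $\psi$ is $K(s')$ or $C(s',r)$. Here $s'$ is not a list formula with initial part $s^*$: in the first case because $\psi$ is not long, and in the second by Lemma~\ref{runs}(b). So $h\rho\psi$ is again the value of $\psi$ when all variables are blank, which is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{taut}]
The $k$-element matrix $\mathfrak M_w$ is computable from $w$. By Propositions~\ref{tpositive} and~\ref{tnegative}, finitely many rules generate its tautologies iff finitely many valid rules do, iff the computation from $w$ is infinite.
\end{proof}

\section{Conclusion}\label{conclusion}

The uniformity of bisequent calculi has no counterpart for standard rules. A finite BSC can be computed for every three-valued logic with finitely many connectives. By Theorem~\ref{three}, the logics among them which need more than finitely many standard rules cannot even be enumerated, and neither can the others. Hence no recursively enumerable sufficient condition, for either answer, covers all cases. This is so already for 1-matrices in which $u$ is infectious. Theorem~\ref{taut} shows that, for finite matrices in general, asking only for the tautologies does not restore decidability.

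Two limitations should be noted. First, our connectives are artificial and have large arities. For a fixed language there are only finitely many three-element matrices, so the language must vary, but the theorems leave room for criteria covering natural families of connectives. Second, the number $k$ in Theorem~\ref{taut} depends on a universal tag system and is much larger than three. We do not know whether finite axiomatisability of the tautologies is decidable for three-element matrices.

\end{document}
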